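# Lower bounds for the relaxation approach to vector-valued Allen-Cahn MPEC problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Farshbaf-Shaker's regularization-relaxation scheme for the optimal control of the vector-valued Allen-Cahn inequality. With relaxation parameter $\alpha$ and regularization parameter $\gamma$, the error in the optimal value is $O(\sqrt\alpha+\gamma^{-1/3})$. We prove a matching lower bound whenever some optimal solution has a nonzero slack variable and its final state locally lacks a phase of the target. Suppose that minimizers converge to such a solution, that the phase is lacking on a ball, that the target is in $H^1$, and that the interface parameter is small relative to the cost weights. Then the artificial bound on the slack variable is eventually active, however large it is chosen, and its multiplier violates the hypothesis of the scheme's stationarity theorem. For an explicit class of data we find the exact leading term of the error and show that no sequence of stationary points satisfies the hypotheses of that theorem.

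**Key words.** Vector-valued Allen-Cahn system, MPECs, relaxation, Moreau-Yosida regularization, sharp convergence rates.

**AMS subject classification.** 35K86, 49J20, 49K20, 65K10

## 1 Introduction

In the multi-obstacle Allen-Cahn model the fractions of $N\ge2$ phases form a vector $y$ in the Gibbs simplex $G=\{v\in\mathbb R^N: v\ge0,\ v\cdot\mathbf 1=1\}$. Let $P$ be the orthogonal projection onto $T\Sigma=\{v: v\cdot\mathbf 1=0\}$. A control $u$ with values in $T\Sigma$ acts through

$$\varepsilon\partial_ty-\varepsilon\Delta y-\varepsilon^{-1}P(y+\xi)=u,\qquad y\ge0,\quad\xi\ge0,\quad\xi\cdot y=0,$$

with homogeneous Neumann conditions. Farshbaf-Shaker [6] minimizes a tracking functional with weights $\nu_d,\nu_T,\nu_u/\varepsilon$ subject to this system, and derives optimality conditions by relaxation and regularization. We ask how accurate that approximation can be, and whether the hypotheses of its convergence theory can be met.

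The substitution $x=\varepsilon x'$, $t=\varepsilon^2t'$, $u'=\varepsilon u$, followed by division of the cost by a constant, reduces the problem to $\varepsilon=\nu_u=1$. The new tracking weights are $\varepsilon^3\nu_d/\nu_u$ and $\varepsilon\nu_T/\nu_u$, and the other parameters below change by fixed positive factors. We use this normalization throughout.

**Notations.** Let $Q=(0,T)\times\Omega$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and those of $L^2(Q)$ carry the subscript $Q$. The norm of $C([0,T];L^2)$ is $\|\cdot\|_C$. We set $v^\pm=\max(\pm v,0)$ componentwise and $\mathcal Ly=\partial_ty-\Delta y-Py$.

The space $\mathcal V$ consists of the functions in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ with zero normal derivative. It embeds continuously into $C([0,T];H^1)$ and compactly into $C([0,T];L^2)\cap L^2(0,T;H^1)$. States belong to $\mathcal V$ and satisfy $y\cdot\mathbf1=1$. Controls belong to $L^2(Q;T\Sigma)$, and slack variables to $L^2(Q)^N$. The positive constants $c,C$ are independent of $\gamma$. We always assume:

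**(H1)** The domain $\Omega\subset\mathbb R^d$ is bounded, and convex or $C^{1,1}$. The data satisfy $y_0\in H^1(\Omega;G)$, $y_T\in L^2(\Omega;G)$, $y_d\in L^2(Q)^N$ and $\nu_d,\nu_T>0$.

### 1.1 The Allen-Cahn MPEC problem and its relaxation

Problem $(\mathcal P)$ is to minimize

$$J(y,u)=\frac{\nu_d}2\|y-y_d\|_Q^2+\frac{\nu_T}2\|y(T)-y_T\|^2+\frac12\|u\|_Q^2$$

subject to $y\ge0$, $(\xi,y)_Q=0$ and

$$\mathcal Ly=u+P\xi,\qquad y(0)=y_0,\qquad\xi\ge0.\tag{1.1}$$

Fix $0\le\bar\lambda\in L^2(Q)$ and $R>R_0:=(N-1)|Q|/2$. Let $\gamma\ge1$ run through a sequence tending to infinity, and let $0<\alpha_\gamma\to0$. Problem $(\mathcal P_\gamma)$ of [6] is

$$\min\ J(y,u)+\frac1{2\gamma}\|(\bar\lambda\mathbf1-\gamma y)^+\|_Q^2\quad\text{s.t. (1.1),}\quad(\xi,y)_Q\le\alpha_\gamma,\quad\tfrac12\|\xi\|_Q^2\le R.$$

Both problems have global minimizers [6, Theorems 2 and 3], and we denote their values by $V$ and $V_\gamma$. Every solution of $(\mathcal P)$ satisfies the last constraint strictly, see Lemma 3.

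Let $\kappa_\gamma$ be the multiplier of that constraint. The main result of [6], Theorem 6, yields a weak form of C-stationarity for limits of stationary points under three hypotheses:

$$\textbf{(O1)}\ \ \|u_\gamma\|_Q\le C,\qquad\textbf{(O2)}\ \ \alpha_\gamma\ge c\gamma^{-1/2},\qquad\textbf{(O3)}\ \ \gamma\kappa_\gamma\le C.$$

Our lower bounds concern feasible points $(y,u,\xi)$ of $(\mathcal P)$ with a *missing phase*:

**(MP)** We have $\xi\ne0$, and there are an index $i$ and a measurable set $U\subset\Omega$ with $y_i(T)=0$ a.e. in $U$ and $\int_Uy_{T,i}>0$.

Put $\delta_\gamma=\sqrt{\alpha_\gamma}+\gamma^{-1/3}$. We prove the following.

1. We always have $|V-V_\gamma|\le C\delta_\gamma$. If some solution of $(\mathcal P)$ satisfies (MP), then $V-V_\gamma\ge c\delta_\gamma$ for large $\gamma$ (Theorems 1 and 2). In that case no choice of $\alpha_\gamma$ gives a better order than $\gamma^{-1/3}$, and (O2) limits the order to $\gamma^{-1/4}$.
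2. Let $y_T\in H^1$ and $\nu_T<1/N$, which reads $N\varepsilon\nu_T<\nu_u$ in the original variables. If minimizers converge to a solution satisfying (MP) with a ball $U$, then $\gamma\kappa_\gamma\to\infty$ (Theorem 3). The slack variables then fail to converge strongly.
3. For a pure initial phase, simplex-valued targets with $y_T\in H^1$, $y_T\ne y_0$, and small weights, the constant in our lower bound is exact. For these data no sequence of stationary points satisfies (O1)–(O3) (Theorem 4).

The relaxation with a bound on the slack variable goes back to Bergounioux [1]. Its combination with Moreau-Yosida regularization is due to Hintermüller and Kopacka [7], and was used for a parabolic problem in [9]. Error estimates are known for finite-dimensional relaxations [10], for smoothing of elliptic obstacle control problems [11], and for Moreau-Yosida regularization of state constraints [8]. We know of no earlier rates for $(\mathcal P_\gamma)$.

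The survey [2, Section 2.2.2] describes the bound $R$ as inactive in practice when $R$ is large. Under the hypotheses of Theorem 3, this observation does not carry over to function space. Our results on (O3) concern the hypotheses of [6, Theorem 6]; they do not assert that limits fail to be C-stationary.

Sections 2 and 3 treat the lower and upper level problems. Section 4 contains the rates and the estimates for stationary points. Section 5 shows that the bound $R$ is active, and Section 6 gives the example.

## 2 Lower level problem: stability and persistence of contact

For each control $u$, the constraints of $(\mathcal P)$ determine a unique state $S(u)$ and a unique slack variable [6, Theorem 1]. We repeatedly use that $\partial_tv=\Delta v=0$ a.e. on the zero set of a scalar function $v\in\mathcal V$.

**Lemma 1.** *Let $\hat y=S(u)$ have slack variable $\hat\xi$.*

*(a) Almost everywhere, $\hat\xi\cdot\partial_t\hat y=\hat\xi\cdot\Delta\hat y=0$ and*
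$$|P\hat\xi|\le|P\hat y+u|,\qquad\hat\xi=P\hat\xi-\min_i(P\hat\xi)_i\,\mathbf1.$$
*In particular $|\hat\xi|\le C(1+|u|)$.*

*(b) If $(y,u,\xi)$ satisfies (1.1), then $z=y-\hat y$ satisfies*
$$\tfrac12\tfrac d{dt}\|z\|^2+\|\nabla z\|^2+(\hat\xi,y)\le\|z\|^2+(\xi,y),\tag{2.1}$$
$$\|z\|_C^2+\|\nabla z\|_Q^2+(\hat\xi,y^+)_Q\le C\big[(\xi,y^+)_Q+(\hat\xi,y^-)_Q\big].\tag{2.2}$$

*(c) For two controls $u,v$ we have $\|S(u)(t)-S(v)(t)\|_{L^1(\Omega)}\le e^t\|u-v\|_{L^1(Q)}$.*

*Proof.* (a) The first assertion holds because $\hat\xi_i$ vanishes outside $\{\hat y_i=0\}$. Multiplying the state equation by $\hat\xi$ then gives $|P\hat\xi|^2=-P\hat\xi\cdot(P\hat y+u)$. The formula for $\hat\xi$ holds because $\hat\xi\ge0$ and at least one of its components is zero.

(b) Test $\mathcal Lz=P(\xi-\hat\xi)$ with $z$ and use $\xi\cdot\hat y\ge0=\hat\xi\cdot\hat y$. This gives (2.1), and Grönwall's inequality gives (2.2).

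(c) Let $z=S(u)-S(v)$. The difference of the slack variables has nonpositive pointwise product with $z$. Test with $z/\sqrt{|z|^2+\omega^2}$, let $\omega\downarrow0$, and apply Grönwall's inequality. □

The next lemma uses a standard barrier argument for parabolic variational inequalities, compare [3].

**Lemma 2.** *Let $y=S(u)$ have slack variable $\xi$. Suppose that $y_i(t_0)=0$ on a ball $U\subset\Omega$ and that $u_i\le1/N-c_0$ on $(t_0,t_1)\times U$, with $c_0>0$. Let $U'$ be a smaller concentric ball. Then there is $\tau>0$, depending only on $c_0$, $d$ and the radii, such that*
$$y_i=0,\quad\xi_i\ge c_0\qquad\text{a.e. in }(t_0,\min(t_1,t_0+\tau))\times U'.$$

*Proof.* Take $t_0=0$ and center $0$. Let $\rho'<\rho$ be the radii, and put $\rho_1=(\rho+\rho')/2$. For $v>0$ define
$$s=(|x|+vt-\rho_1)^+,\qquad w=(\rho-\rho_1)^{-3}s^3,\qquad\tau=(\rho_1-\rho')/v.$$
For $t\le\tau$ we have $w=0$ in $U'$ and $w\ge1$ on $\partial U$. Moreover $(\partial_t-\Delta-1)w\ge cvs^2-Cs$ in $U$, with $c,C$ independent of $v$. Choose $v$ so large that this is at least $-c_0$.

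The $i$-th state equation is
$$(\partial_t-\Delta-1)y_i=u_i+\xi_i-(1+\xi\cdot\mathbf1)/N.\tag{2.3}$$
On $\{y_i>w\}$ we have $\xi_i=0$, so the right side is at most $-c_0$. Testing the inequality for $y_i-w$ with $(y_i-w)^+\in H_0^1(U)$ and applying Grönwall's inequality gives $y_i\le w$. Thus $y_i=0$ in $U'$, and there (2.3) gives $\xi_i\ge c_0$. □

## 3 Upper level problem: structure of optimal solutions

Set $K=\sqrt2\,e^T(\nu_T+\nu_d)$. The pointwise elimination of the slack variable below has an elliptic counterpart in [4].

**Lemma 3.** *Let $(\bar y,\bar u,\bar\xi)$ solve $(\mathcal P)$. Then $\bar u\cdot\bar\xi=0$ and $|\bar\xi|^2\le N-1$ a.e., so that $\frac12\|\bar\xi\|_Q^2\le R_0$. If $y_d$ takes values in $G$, then also $|\bar u|\le K$ a.e.*

*Proof.* At each point let $I=\{i:\bar y_i=0\}$ and $m=N-|I|\ge1$. Define $\xi_i^\circ=1/m$ for $i\in I$ and $\xi_i^\circ=0$ otherwise, and put $u^\circ=\mathcal L\bar y-P\xi^\circ$. The triple $(\bar y,u^\circ,\xi^\circ)$ is feasible.

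Since $P(\bar y+\xi^\circ)=\bar y+\xi^\circ-\mathbf1/m$, we have $u_i^\circ=0$ for $i\in I$. Hence the decomposition $\bar u=u^\circ+P(\xi^\circ-\bar\xi)$ is pointwise orthogonal. Optimality forces $\bar u=u^\circ$, and so $\bar\xi=\xi^\circ$. This proves the first assertions.

The diameter of $G$ is $\sqrt2$. If $y_d$ takes values in $G$, Lemma 1(c) therefore shows that the sum of the two tracking terms is $K$-Lipschitz with respect to $u\in L^1(Q)$. Optimality gives $(\bar u,v)_Q\ge-K\|v\|_{L^1(Q)}$ for every control $v$, hence $|\bar u|\le K$. □

**Remark 1.** Condition (MP) can be verified from the data. Let $y_d$ take values in $G$ and let $\sqrt2(\nu_T+\nu_d)<1/N$. Suppose that $y_{0,i}=0$ on a ball on which $y_{T,i}$ is not identically zero; otherwise $y_0$ is arbitrary. By Lemmas 2 and 3, for sufficiently small $T$ every solution of $(\mathcal P)$ satisfies (MP) with a ball.

## 4 Regularized-relaxed problems: rates and estimates

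In proofs we usually omit the index $\gamma$.

### 4.1 Convergence rate of the minimizers

**Theorem 1.** *Let $(y_\gamma,u_\gamma,\xi_\gamma)$ be global minimizers of $(\mathcal P_\gamma)$. Then*
$$|V-V_\gamma|+\|y_\gamma-S(u_\gamma)\|_C\le C\delta_\gamma,\qquad\|y_\gamma^-\|_Q\le C\delta_\gamma^2.$$
*Every subsequence has a further subsequence converging to a solution of $(\mathcal P)$, weakly in $\mathcal V$ for the states, strongly in $L^2$ for the controls, and weakly in $L^2$ for the slack variables.*

The last assertion is [6, Theorem 4].

*Proof.* Put $s=\|y^-\|_Q$, $\hat y=S(u)$ and $z=y-\hat y$. Solutions of $(\mathcal P)$ are feasible for $(\mathcal P_\gamma)$, so
$$J(y,u)+\tfrac\gamma2s^2\le V_\gamma\le V+C/\gamma.\tag{4.1}$$
Thus $u$ and $\hat\xi$ are bounded in $L^2(Q)$. Since $(\xi,y^+)_Q\le\alpha+\sqrt{2R}\,s$, estimate (2.2) gives $\|z\|_C^2\le C(\alpha+s)$. By convexity of $J$,
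$$V\le J(\hat y,u)\le J(y,u)+\nu_T\|\hat y(T)-y_T\|\,\|z(T)\|+C\|z\|_Q.\tag{4.2}$$
Combining these estimates with Young's inequality, we get
$$\tfrac\gamma2s^2\le C(\gamma^{-1}+\sqrt\alpha+\sqrt s)\le\tfrac\gamma4s^2+C\delta.$$
As $\gamma^{-1}\le\delta^3$, it follows that $s\le C\delta^2$. The other estimates now follow from (4.1) and (4.2).

The states are bounded in $\mathcal V$. By compactness, weak limits are feasible for $(\mathcal P)$ and the tracking terms converge. Since $J(y,u)\to V$, these limits are optimal and the norms of the controls converge. □

For the lower bound fix a solution $(\bar y,\bar u,\bar\xi)$ of $(\mathcal P)$. For $x\in\Omega$ let
$$I=\{i:\bar y_i(T,x)=0\},\qquad\pi=\frac1{N-|I|}\sum_{j\in I}y_{T,j}.$$
Define $\chi_i=y_{T,i}+\pi$ for $i\in I$ and $\chi_i=0$ otherwise, and put $k=P\chi$. Then $k_i=y_{T,i}\ge0$ for $i\in I$, and $k_i=-\pi$ otherwise. Consequently
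$$\chi\ge0,\qquad\chi\cdot\bar y(T)=0,\qquad\chi\cdot k=k\cdot(y_T-\bar y(T))=|k|^2.\tag{4.3}$$
Set $a=\nu_T\|k\|$, $b=\|\bar\xi\|_Q$ and
$$\Phi_\gamma=\max_{s\ge0}\Big\{a\sqrt{2(\alpha_\gamma+bs)}-\frac\gamma2s^2\Big\}.\tag{4.4}$$
Condition (MP) says exactly that $a,b>0$. In that case the choices $s=0$ and $s=c\gamma^{-2/3}$, with $c$ small, show that $\Phi_\gamma\ge c\delta_\gamma$.

**Theorem 2.** *If a solution of $(\mathcal P)$ satisfies (MP), then for large $\gamma$*
$$V-V_\gamma\ge\Phi_\gamma-o(\delta_\gamma)\ge c\delta_\gamma.$$
*Moreover, for large $\gamma$, every minimizer of $(\mathcal P_\gamma)$ and every control $v$ satisfy*
$$\|y_\gamma-S(v)\|_C+\|u_\gamma-v\|_Q\ge c\delta_\gamma.$$
*In particular, $V-V_\gamma$ and $\|y_\gamma-S(u_\gamma)\|_C$ have exact order $\delta_\gamma$.*

*Proof.* We use the slack variable to create a small amount of the missing phases just before time $T$. A slight violation of $y\ge0$ at earlier times makes room for this in the constraint $(\xi,y)_Q\le\alpha$.

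Let $s>0$ attain the maximum in (4.4), and put $\beta=\alpha+bs$. Comparison with $s=0$ gives $\gamma s^2/2\le a\sqrt{2bs}$, so $s\le C\gamma^{-2/3}$. Together with $\Phi_\gamma\le a\sqrt{2\beta}$, this gives $c\delta^2\le\beta\le C\delta^2$.

**1. Step: Terminal layer.** Fix $\theta\in(0,1)$ and $M>0$. Put
$$\rho=\frac{\theta\sqrt{2\beta}}{\|k\|},\qquad\sigma=M\rho^2,\qquad W=(T-\sigma,T),\qquad\eta=\frac\rho\sigma\,\chi\,1_W.$$
Let $y^1=S(\bar u+P\eta)$ have slack variable $\xi^1$, and put $\xi=\xi^1+\eta$. Then $(y^1,\bar u,\xi)$ satisfies (1.1) and agrees with $(\bar y,\bar u,\bar\xi)$ up to time $T-\sigma$. Since $\|\eta\|_Q^2=\|\chi\|^2/M$, Lemmas 1(a) and 3 give
$$\tfrac12\|\xi\|_Q^2\le R_0+C/M+o(1),$$
with $C$ independent of $M$. Fix $M$ so that the right side is eventually below $R$.

Let $w\in\mathcal V$ solve $\mathcal Lw=P\eta$ with $w(0)=0$, and put $\tau(t)=(t-T+\sigma)/\sigma$. By Duhamel's formula and strong continuity of the heat semigroup, $w(t)=\rho\tau(t)k+o(\rho)$ in $L^2(\Omega)$, uniformly on $\overline W$. On the same interval,
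$$\|\bar y(t)-\bar y(T)\|\le\sqrt\sigma\,\|\partial_t\bar y\|_{L^2(W\times\Omega)}=o(\rho).$$
Since $k_i\ge0$ where $\bar y_i(T)=0$, dominated convergence gives
$$\|(\bar y(T)+\rho\tau k)^-\|\le\|(\bar y(T)+\rho k)^-\|=o(\rho).$$
It follows that $\|(\bar y+w)^-\|_Q=o(\rho\sqrt\sigma)=o(\rho^2)$. Also $(\bar\xi,(\bar y+w)^+)_Q=(\bar\xi,w^+)_Q\le C\rho\sigma$.

Apply (2.2) to the triple $(\bar y+w,\bar u+P\eta,\bar\xi)$. As $\xi^1$ is bounded in $L^2(Q)$, we obtain $\|y^1-\bar y-w\|_C=o(\rho)$. Hence, uniformly on $\overline W$,
$$y^1(t)=\bar y(T)+\rho\tau(t)k+o(\rho)\quad\text{in }L^2(\Omega).$$
By (4.3),
$$(\xi,y^1)_Q=(\eta,y^1)_Q=\tfrac12\rho^2\|k\|^2+o(\rho^2)=\theta^2\beta+o(\delta^2),$$
$$J(y^1,\bar u)=V-\nu_T\rho\|k\|^2+o(\rho)=V-\theta a\sqrt{2\beta}+o(\delta).$$

**2. Step: Restoring feasibility.** Let $h^0_i=-\bar\xi_i/b$ where $\bar y_i=0$. Choose the remaining components equal to each other, so that $h^0\cdot\mathbf1=0$. Fix $0<\omega<1-\theta^2$ and $h\in C_c^\infty(Q;T\Sigma)$ with $\|h-h^0\|_Q\le\omega$. Set
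$$y=y^1+sh,\qquad u=\bar u+s\mathcal Lh.$$
For large $\gamma$ the support of $h$ lies before $T-\sigma$. Therefore
$$(\xi,y)_Q\le\theta^2\beta-(1-\omega)bs+o(\delta^2)\le\alpha-(1-\theta^2-\omega)\beta+o(\delta^2)\le\alpha,$$
and $(y,u,\xi)$ is feasible for $(\mathcal P_\gamma)$.

**3. Step: The cost.** We have $y^-=(\bar y+sh)^-$. By dominated convergence, $y_i^-/s\to1_{\{\bar y_i=0\}}h_i^-$ in $L^2(Q)$. Thus $\|y^-\|_Q\le(1+\omega+o(1))s$, and the penalty term is at most
$$\frac1{2\gamma}\big(\sqrt N\|\bar\lambda\|_Q+\gamma\|y^-\|_Q\big)^2\le(1+\omega)^2\frac\gamma2s^2+o(\delta).$$
Since $J(y,u)=J(y^1,\bar u)+O(s)$, we conclude that
$$V-V_\gamma\ge\theta a\sqrt{2\beta}-(1+\omega)^2\frac\gamma2s^2-o(\delta).$$
Both main terms are $O(\delta)$. Letting $\theta\uparrow1$, and hence $\omega\downarrow0$, proves the first assertion.

For the second, note that $J(S(v),v)-J(y_\gamma,u_\gamma)\ge V-V_\gamma$ and that $J$ is Lipschitz on bounded subsets of $C([0,T];L^2)\times L^2(Q)$. □

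### 4.2 Estimates for stationary points

From now on we also assume:

**(H2)** $y_T\in H^1(\Omega;G)$.

We eliminate the adjoint state $p=-u$ from the optimality system [6, (4.21)–(4.29)]. A feasible point of $(\mathcal P_\gamma)$ is then *stationary* if there are $r,\kappa\ge0$ such that, with Neumann conditions for $u$,

$$\partial_tu+\Delta u+u=P(g+r\xi-\lambda),\qquad u(T)=\nu_T(y_T-y(T)),\tag{4.5}$$
$$u\le ry+\kappa\xi,\qquad\xi\cdot(ry+\kappa\xi-u)=0,\tag{4.6}$$
$$r\big((\xi,y)_Q-\alpha\big)=0,\qquad\kappa\big(\tfrac12\|\xi\|_Q^2-R\big)=0.\tag{4.7}$$

Here we have split the derivative of the penalty term by setting
$$\lambda=\gamma y^-,\qquad\ell_i=\min\big(\bar\lambda,(\bar\lambda-\gamma y_i)^+\big),\qquad g=\nu_d(y-y_d)-\ell.$$
Every minimizer is stationary [6, Proposition 2]. By (H2) and parabolic regularity [5], $u\in\mathcal V$.

For $y,u\in H^1(\Omega)^N$ define the Hamiltonian
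$$\mathcal H(y,u)=\tfrac12\|u\|^2+(u,y)-(\nabla u,\nabla y).$$
Along a stationary point we write $\mathcal H(t)=\mathcal H(y(t),u(t))$ and
$$A=\tfrac\kappa2\|\xi\|^2,\qquad B=\tfrac\gamma2\|y^-\|^2,\qquad F=(\nabla u,\nabla y).$$
The first identity below is the classical Hamiltonian balance of optimal control.

**Lemma 4.** *At a stationary point, $\mathcal H,A,B,F$ are absolutely continuous on $[0,T]$, and a.e.*
$$(\mathcal H+A-B)'=(g,\partial_ty),\tag{4.8}$$
$$F'=\|\nabla u\|^2+(\lambda-g,\Delta y)-r(\xi,\Delta y)-(\xi,\Delta u),\tag{4.9}$$
$$(\xi,\Delta u)\le r(\xi,\Delta y),\qquad(\lambda,\Delta y)\ge0.\tag{4.10}$$

*Proof.* Put $\zeta=u-ry\in\mathcal V$. By (4.6), $\kappa\xi=\zeta^+$. If $\kappa>0$, then $A=\|\zeta^+\|^2/(2\kappa)$, and so
$$A'=(\xi,\partial_t\zeta),\qquad(\xi,\Delta\zeta)=-\kappa\|\nabla\xi\|^2\le0.$$
If $\kappa=0$, then $A=0$ and $\zeta_i=0$ on $\{\xi_i>0\}$, so both pairings vanish. Also $(\lambda,\Delta y)=\gamma\|\nabla y^-\|^2$. This proves (4.10).

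Next, $B'=-(\lambda,\partial_ty)$. Equations (1.1) and (4.5) give
$$\begin{aligned}\mathcal H'&=(\partial_tu,u+y+\Delta y)+(\partial_ty,u+\Delta u)\\&=(\partial_tu,\partial_ty-\xi)+(\partial_ty,g+r\xi-\lambda-\partial_tu)\\&=-A'+B'+(g,\partial_ty).\end{aligned}$$
Finally, inserting both equations into $F'=-(\partial_tu,\Delta y)-(\Delta u,\partial_ty)$ gives (4.9). □

The following estimates are close to those of [6, Lemma 2], but do not use (O2).

**Lemma 5.** *Let a sequence of stationary points satisfy (O1) and (O3). Then*
$$\|\nabla u_\gamma\|_Q^2+r_\gamma^2\alpha_\gamma+(1+r_\gamma)\gamma\|y_\gamma^-\|_Q^2\le C.\tag{4.11}$$
*A subsequence converges weakly in $\mathcal V\times L^2(0,T;H^1)\times L^2(Q)$ to a feasible point $(y^*,u^*,\xi^*)$ of $(\mathcal P)$. If $\xi^*\ne0$, then $r_\gamma^3\le C\gamma$ along this subsequence.*

*Proof.* By (O1) and the bound on $\xi$, the states are bounded in $\mathcal V$. Testing (4.5) with $u$ gives
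$$\tfrac12\|u(0)\|^2+\|\nabla u\|_Q^2+(r\xi-\lambda,u)_Q=\tfrac12\|u(T)\|^2+\|u\|_Q^2-(g,u)_Q\le C.$$
By (4.6), pointwise,
$$(r\xi-\lambda)\cdot u\ge r^2\xi\cdot y+r\gamma|y^-|^2-\kappa\gamma\,\xi\cdot y^-.\tag{4.12}$$
With (4.7) and (O3), this bounds $\|\nabla u\|_Q^2+r^2\alpha+r\gamma\|y^-\|_Q^2$.

Testing (4.5) with $y-y_0$ and integrating by parts gives
$$\gamma\|y^-\|_Q^2\le-(\lambda,y-y_0)_Q\le C(1+r).$$
Using this when $r\le1$ completes the proof of (4.11). Feasibility of the limit follows by compactness.

If $\xi^*\ne0$, then $P\xi^*\ne0$ by Lemma 1(a). Choose $\varphi\in C_c^\infty(Q;T\Sigma)$ with $(\xi^*,\varphi)_Q>0$. Testing (4.5) with $\varphi$ gives $r\le C(1+\|\lambda\|_Q)$ for large $\gamma$. Since $r\|\lambda\|_Q^2\le C\gamma$ by (4.11), we obtain $r^3\le C\gamma$. □

## 5 Limit problem: the bound on the slack variable is active

For a feasible point of $(\mathcal P)$ put $q=\nu_T(y_T-y(T))$ and
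$$\mathcal T(y,u)=\tfrac12\|u\|_Q^2+(u,y+\Delta y)_Q+\nu_d(y-y_d,t\,\partial_ty)_Q-T\,\mathcal H(y(T),q).$$
This quantity measures a jump of the Hamiltonian at the final time. The next two propositions give it opposite signs.

**Proposition 1.** *Assume (H2). Let stationary points satisfy (O1) and (O3) and converge as in Lemma 5 to a point satisfying (MP). Then $\mathcal T(y^*,u^*)\le0$.*

*Proof.* Let $D=A(T)-B(T)$. Multiplying (4.8) by $t$ and integrating gives
$$TD=\int_0^T\big[\mathcal H+A-B+t(g,\partial_ty)\big]\,dt-T\mathcal H(T).\tag{5.1}$$
Since $y(T)$ and $u(T)$ are bounded in $H^1$, Lemma 5 shows that $D$ is bounded.

**1. Step: $r\to\infty$.** We have $y^-\to0$ in $C([0,T];L^2)$. By (O3),
$$\tfrac12\|(u(T)-ry(T))^+\|^2=\kappa A(T)=\kappa D+\tfrac{\kappa\gamma}2\|y^-(T)\|^2\to0.$$
If $r\to r^*<\infty$ along a subsequence, then $\nu_T(y_T-y^*(T))\le r^*y^*(T)$. This contradicts (MP). With Lemma 5 we therefore have
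$$r\to\infty,\qquad r^2/\gamma\to0,\qquad\int_0^T(A+B)\,dt\to0.\tag{5.2}$$

**2. Step: Strong convergence of spatial derivatives.** By (4.9) and (4.10),
$$F'\ge-(g,\Delta y)-2r(\xi,\Delta y).$$
Multiply by $t$ and integrate. As $F(T)$ and $\int_0^TF$ are bounded, we get $-(\xi,t\Delta y)_Q\le C/r$. Testing the state equation with $-t\Delta y$ gives
$$\frac T2\|\nabla y(T)\|^2+\|\sqrt t\,\Delta y\|_Q^2=\int_0^T\big[(\tfrac12+t)\|\nabla y\|^2+tF\big]dt-(\xi,t\Delta y)_Q.$$
The integral on the right converges to the corresponding integral for $(y^*,u^*)$. By Lemma 1(a), the limit satisfies the same identity without the last term. Weak lower semicontinuity therefore gives
$$y(T)\to y^*(T)\ \text{ in }H^1(\Omega),\qquad\sqrt t\,\Delta y\to\sqrt t\,\Delta y^*\ \text{ in }L^2(Q).\tag{5.3}$$

**3. Step: $\limsup D\le0$.** Fix $M>0$ and put
$$W=(T-M/\gamma,T),\qquad\Lambda=\int_W\|\lambda\|^2dt.$$
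We denote the mean over $W$ by $\langle\cdot\rangle$. No bound on $\Lambda$ is assumed. By (5.3) and $0\le\ell_i\le\bar\lambda$, the norms of $\Delta y$ and $g$ in $L^2(W\times\Omega)$ tend to zero.

Testing (4.5) with $\partial_tu$ on $W$ gives $\int_W\|\partial_tu\|^2\le C(1+r^2+\Lambda)$. By (5.2), uniformly on $W$,
$$\|u(t)-u(T)\|^2\le o(1)(1+\Lambda),\qquad\|y(t)-y(T)\|=o(1).\tag{5.4}$$

We now use (4.10) to bound (4.9) from above, and eliminate $P\xi$ by (4.5):
$$\begin{aligned}F'&\le\|\nabla u\|^2+(\lambda-g,\Delta y)-2(\xi,\Delta u)\\&=\|\nabla u\|^2+(\lambda-g,\Delta y)-\tfrac2r(\partial_tu+\Delta u+u-g+\lambda,\Delta u)\\&\le\|\nabla u\|^2+(\lambda-g,\Delta y)+\tfrac1r\tfrac d{dt}\|\nabla u\|^2+\tfrac1{2r}\|u-g+\lambda\|^2.\end{aligned}$$
For $t\in W$ this yields
$$F(T)-F(t)\le\int_W\|\nabla u\|^2-\tfrac1r\|\nabla u(t)\|^2+o(1)(1+\Lambda).$$
The mean of the first two terms on the right is $(1-\frac\gamma{Mr})\int_W\|\nabla u\|^2$, which is nonpositive for large $\gamma$. Together with (5.4), this proves
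$$\langle\mathcal H\rangle\le\mathcal H(T)+o(1)(1+\Lambda).$$

By (4.8), $\mathcal H+A-B$ varies by $o(1)$ on $W$. Since $\langle A\rangle\le\gamma\kappa R/M$ and $\langle B\rangle=\Lambda/(2M)$, we obtain
$$D\le\frac{\gamma\kappa R}M-\frac\Lambda{2M}+o(1)(1+\Lambda)\le\frac{\gamma\kappa R}M+o(1).$$
As $M$ is arbitrary, (O3) gives $\limsup D\le0$.

**4. Step: Passing to the limit.** We first show that $(\ell,t\,\partial_ty)_Q\to0$. The function $\ell$ is Lipschitz in $\bar\lambda$ uniformly in $\gamma$, and $\partial_ty$ is bounded in $L^2(Q)$. It therefore suffices to prove the claim with $\bar\lambda$ replaced, in the formula for $\ell$, by a fixed nonnegative $\mu\in C_c^\infty(Q)$. Put
$$\Psi(\mu,v)=\int_v^\infty\min\big(\mu,(\mu-\gamma s)^+\big)\,ds.$$
Then
$$\ell_i\,\partial_ty_i=-\partial_t[\Psi(\mu,y_i)]+\partial_\mu\Psi(\mu,y_i)\,\partial_t\mu,\qquad|\Psi|+|\partial_\mu\Psi|\le C(y_i^-+\gamma^{-1}).$$
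Integration by parts proves the claim.

Finally, (5.1)–(5.3) and weak lower semicontinuity of $\|u\|_Q^2$ give $\mathcal T(y^*,u^*)\le T\liminf D\le0$. □

The proof of the next result uses the classical variation of the time variable.

**Proposition 2.** *Assume (H2) and $\nu_T<1/N$. If a solution $(\bar y,\bar u,\bar\xi)$ of $(\mathcal P)$ satisfies (MP) with a ball $U$, then $\mathcal T(\bar y,\bar u)>0$.*

*Proof.* Continue the solution to $(0,T+1)$, using for $t>T$ the control $q=\nu_T(y_T-\bar y(T))$. We keep the same notation for the continuation. For small $s>0$ the triple
$$(y^s,u^s,\xi^s)(t)=(\bar y,\ \bar u+s\,\partial_t\bar y,\ \bar\xi)((1+s)t)$$
is feasible for $(\mathcal P)$. A change of variables gives
$$\tfrac12\|u^s\|_Q^2=\tfrac12\|\bar u\|_Q^2+s\Big[(\bar u,\partial_t\bar y)_Q-\tfrac12\|\bar u\|_Q^2+\tfrac T2\|q\|^2\Big]+o(s).$$
Since $(\bar u,\bar\xi)_Q=0$ by Lemma 3, we have $(\bar u,\partial_t\bar y)_Q=\|\bar u\|_Q^2+(\bar u,\bar y+\Delta\bar y)_Q$. Moreover $(y^s-\bar y)/s\to t\,\partial_t\bar y$ in $L^2(Q)$.

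As $\|y^s(T)-\bar y(T)\|^2=o(s)$, the terminal cost changes by $-(q,y^s(T)-\bar y(T))+o(s)$. The state equation and the continuity of $\bar y$ in $H^1$ give
$$(q,y^s(T)-\bar y(T))=sT\big[\mathcal H(\bar y(T),q)+\tfrac12\|q\|^2\big]+\int_T^{T+sT}(q,\bar\xi)\,dt+o(s).$$
Adding the three contributions and using optimality, we find
$$0\le J(y^s,u^s)-V=s\,\mathcal T(\bar y,\bar u)-\int_T^{T+sT}(q,\bar\xi)\,dt+o(s).$$

For $t>T$ the function $\bar\xi$ is bounded by Lemma 1(a), and complementarity gives
$$(q,\bar\xi)=\nu_T(y_T,\bar\xi)+\nu_T(\bar y(t)-\bar y(T),\bar\xi).$$
The last term tends to zero as $t\downarrow T$. Choose a smaller concentric ball $U'\subset U$ with $\int_{U'}y_{T,i}>0$. Since $q_i\le\nu_T$, Lemma 2 gives $\bar\xi_i\ge1/N-\nu_T$ on $U'$ for a short time after $T$. Thus
$$\mathcal T(\bar y,\bar u)\ge T\nu_T\Big(\frac1N-\nu_T\Big)\int_{U'}y_{T,i}>0.\qquad\square$$

**Theorem 3.** *Assume (H2) and $\nu_T<1/N$. Let $R>R_0$, $\bar\lambda\ge0$ and $\alpha_\gamma\to0$ be arbitrary. Suppose that minimizers of $(\mathcal P_\gamma)$ converge, as in Theorem 1, to a solution $(\bar y,\bar u,\bar\xi)$ satisfying (MP) with a ball. Then, for every choice of multipliers,*
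$$\gamma\kappa_\gamma\to\infty.$$
*In particular, $\frac12\|\xi_\gamma\|_Q^2=R$ for all large $\gamma$, and*
$$\lim_{\gamma\to\infty}\|\xi_\gamma-\bar\xi\|_Q^2=2R-\|\bar\xi\|_Q^2\ge2(R-R_0)>0.$$

*Proof.* Minimizers satisfy (O1) by (4.1). If a subsequence satisfied (O3), Propositions 1 and 2 would contradict each other. The remaining assertions follow from (4.7), weak convergence and Lemma 3. □

Thus the weak convergence of the slack variables in [6, Theorem 4] cannot be replaced by strong convergence. Increasing $R$ only increases the defect.

## 6 An example: exact asymptotics and incompatibility of (O1)–(O3)

Let $e_1$ be the first unit vector of $\mathbb R^N$.

**Theorem 4.** *Let $y_0\equiv e_1$, let $y_T\in H^1(\Omega;G)$ with $y_T\not\equiv e_1$, and let $y_d$ take values in $G$. Assume that $K=\sqrt2\,e^T(\nu_T+\nu_d)<1/N$. Then the following hold for all $R>R_0$, $\bar\lambda\ge0$ and $\alpha_\gamma\to0$.*

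*(a) The unique solution of $(\mathcal P)$ is $(e_1,0,\mathbf1-e_1)$.*

*(b) We have $V-V_\gamma=(1+o(1))\Phi_\gamma$, with $a=\nu_T\|y_T-e_1\|$ and $b=\sqrt{(N-1)|Q|}$. In particular,*
$$V-V_\gamma\sim\begin{cases}a\sqrt{2\alpha_\gamma}&\text{if }\alpha_\gamma\gamma^{2/3}\to\infty,\\[2pt]\frac32(a^2b/2)^{2/3}\gamma^{-1/3}&\text{if }\alpha_\gamma\gamma^{2/3}\to0.\end{cases}$$

*(c) No sequence of stationary points of $(\mathcal P_\gamma)$ with $\gamma\to\infty$ satisfies (O1)–(O3).*

*Proof.* (a) Direct substitution shows that
$$|u|\le K\quad\Longrightarrow\quad S(u)\equiv e_1,\quad\xi_1=0,\quad\xi_i=1+u_1-u_i>0\ \ (i\ge2).\tag{6.1}$$
By Lemma 3 every optimal state is therefore $e_1$, and the cheapest control producing it is zero. This solution satisfies (MP), with $k=y_T-e_1$.

(b) By Theorem 2, only the upper bound remains. We use the notation of the proof of Theorem 1. By (a) and that theorem, $u\to0$ in $L^2(Q)$ and $\hat y\rightharpoonup e_1$ in $\mathcal V$. Hence $P\hat\xi\rightharpoonup P\bar\xi=-Pe_1$. Lemma 1(a) gives $\limsup\|P\hat\xi\|_Q\le\|P\bar\xi\|_Q$, and then $\hat\xi\to\bar\xi$ strongly.

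The set $Z=\{\hat\xi_i\ge\frac12\text{ for all }i\ge2\}$ therefore satisfies $|Q\setminus Z|\to0$. On $Z$ we have $\hat y=e_1$ and $|z|\le2\sum_{i\ge2}|y_i|$. By (2.2) and $s\le C\delta^2$,
$$\|z\|_{L^1(Z)}\le C\big[(\hat\xi,y^+)_Q+s\big]\le C\delta^2.$$
Thus $z/\delta\to0$ in measure. By (2.2), $z/\delta$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$, and hence in $L^p(Q)$ for some $p>2$. Consequently $\|z\|_Q=o(\delta)$.

Integrating (2.1), we now find
$$\tfrac12\|z(T)\|^2\le\alpha+(\hat\xi,y^-)_Q+\|z\|_Q^2\le\alpha+bs+o(\delta^2).$$
By (4.1) and (4.2),
$$V-V_\gamma\le a\sqrt{2(\alpha+bs)}-\tfrac\gamma2s^2+o(\delta)\le\Phi_\gamma+o(\delta).$$
The two special cases follow by maximizing in (4.4).

(c) Suppose that such a sequence exists, and pass to a subsequence as in Lemma 5. By (4.11) and (O2), $r\le C\gamma^{1/4}$. Hence (4.11) also gives
$$r\alpha\to0,\qquad(1+r^2)\|y^-\|_Q\to0.\tag{6.2}$$

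**1. Step: The limit state is $e_1$.** By (4.6), (4.12) and $\ell_iy_i\le\bar\lambda^2/\gamma$, we have $(r\xi-\lambda-\ell)\cdot u\ge-f$, where
$$f=(r^2+\kappa\gamma)\,\xi\cdot y^-+Nr\bar\lambda^2/\gamma+\kappa\bar\lambda\,\xi\cdot\mathbf1\ge0.$$
By (6.2) and (O3), $f\to0$ in $L^1(Q)$. Put
$$\psi(t)=\sqrt2(\nu_T+\nu_d)e^{T-t}-\sqrt2\,\nu_d,\qquad w=(|u|-\psi)^+.$$
Then $0<\psi\le K$, $\psi(T)=\sqrt2\,\nu_T$ and $\psi'+\psi=-\sqrt2\,\nu_d$.

Test (4.5) with $wu/|u|$, which is the gradient of the convex function $\frac12w^2$ of $u$. Using $|y^*-y_d|\le\sqrt2$, we get
$$-\tfrac12\tfrac d{dt}\|w\|^2\le\|w\|^2+\nu_d\|w\|\,\|y-y^*\|+\int_\Omega f.$$
Also $w(T)\le\nu_T|y(T)-y^*(T)|$. By Grönwall's inequality, $\|w\|_C\to0$. Thus $|u^*|\le K$, and (6.1) shows that $y^*=e_1$ and that the limit satisfies (MP).

**2. Step: The sign of the limit control.** For $i\ge2$, test (2.3) with $\theta_i=\min(ry_i^+,1)$. Since $y_i(0)=0$, we have $(\partial_ty_i-\Delta y_i,\theta_i)_Q\ge0$. Therefore
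$$\Big(\frac1N-K\Big)\int_Q\theta_i\le\int_Q(|y_i|+w)+r(\xi,y^+)_Q.$$
The right side tends to zero by the first step and (6.2).

By (4.6) and $u_i\le1+w$, we have $u_i\le\theta_i+\kappa\xi_i+w$. Hence $u_i^*\le0$ for $i\ge2$, and so $u_1^*\ge0$.

**3. Step: Contradiction.** Put $v=1-y_{T,1}$. Then $0\le v\le1$, $v\not\equiv0$ and $|y_T-e_1|^2\le2v^2$. With $q=\nu_T(y_T-e_1)$ and $\nu_T<1$, we obtain
$$\mathcal T(e_1,u^*)=\tfrac12\|u^*\|_Q^2+\int_Qu_1^*-T\Big[\tfrac12\|q\|^2+(q,e_1)\Big]\ge T\int_\Omega\nu_Tv\,(1-\nu_Tv)>0.$$
This contradicts Proposition 1. □

For the data of Theorem 4, the hypotheses of [6, Theorem 6] cannot be met by any choice of parameters or of stationary points. By Theorem 3, a convergence theory that covers the global minimizers for these data has to do without (O3).
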